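\documentclass[final,3p]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,breaklinks=true]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\biboptions{authoryear}

\begin{document}

\begin{frontmatter}
\title{A short proof that subdivision-based activation functions\\ are refinable and sum the identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of L\'opez-Ure\~na turns convergent subdivision schemes into activation functions with which a neural network can be widened and deepened while its outputs are kept. We give a short, elementary proof of the whole theorem.

The activation function is a one-sided sum of shifts of the basic limit function. Its symmetry, its refinability and the identity summing property each follow from one regrouping of this sum. Monotonicity, previously quoted from subdivision theory, is proved directly in a few lines. The properties of the spline activation functions are recovered as a consequence.
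\end{abstract}
\end{frontmatter}

\section{Introduction}

A trained neural network (NN) may turn out to be too small for its task. One would then like to enlarge it without changing the function it computes, so that training can resume where it stopped. Net2Net by \cite{CGS15} and the network morphisms of \cite{WWRC16} are well-known transformations of this kind. \cite{LU24} showed that both widening and deepening are given by explicit formulas when the activation function has the following two properties.

\begin{defi}\label{def_refinable}
We call $\sigma:\R\to\R$ \emph{refinable}, with shift $\tau\in\R$ and coefficients $r_0,\ldots,r_{A-1}\in\R$, when
\begin{equation}\label{eq_refinable}
\sigma(t)=\sum_{l=0}^{A-1}r_l\,\sigma(2t+\tau-l),\qquad\forall t\in\R.
\end{equation}
\end{defi}

\begin{defi}\label{def_identity}
We say that $\sigma:\R\to\R$ \emph{sums the identity} in an interval $I$ having $0$ as an interior point, with parameters $B\in\N$ and $\mu\in\R$, when
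\begin{equation}\label{eq_identity}
\sum_{l=0}^{B-1}\sigma(t+\mu-l)=t,\qquad\forall t\in I.
\end{equation}
\end{defi}

The main result of that work (Theorem 13 there, Theorem \ref{thm_main} here) constructs such functions from the basic limit function $\phi$ of a convergent subdivision scheme. We know of no other proof of it than the original one. There, refinability is obtained from a lemma on Laurent series and a computation with general coefficient sequences, symmetry from an induction over intervals, and \eqref{eq_identity} from successive changes of the range of a double sum. Monotonicity is quoted from the theory of shape-preserving schemes.

The present work gives a shorter proof, which needs no auxiliary lemma. Up to a translation and an additive constant, the activation function is
\[
\Phi(x)=\sum_{m\ge0}\phi(x-m),
\]
and the three identities in the theorem reflect three facts about the index set. An integer is either $m$ or $-1-m$ with $m\ge0$, which gives the symmetry. A non-negative integer is either $2m$ or $2m+1$ with $m\geq 0$, which gives \eqref{eq_refinable}. An integer $m\in[0,B]$ lies in exactly $m$ of the half-lines $[1,\infty),\ldots,[B,\infty)$, which gives \eqref{eq_identity}. For monotonicity, we measure how much $\Phi$ decreases over steps of length $h$. This quantity is bounded, and it at least doubles when $h$ doubles, so it is zero.

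Several ingredients have precedents. The construction and all the theorems below are due to \cite{LU24}. Our arguments for parts (a)--(c) of Theorem \ref{thm_main} are his, and the count in part (f) condenses his computation. The splitting into even and odd indices expresses the identity $(1+z)/(1-z^2)=1/(1-z)$, which underlies both his proof and the difference scheme of \cite{DGL91}. Monotonicity-preserving schemes were studied by \cite{YS93}. For rescaling equations with non-negative weights, probabilistic methods identify the bounded solutions having limits at $\pm\infty$ with affine images of a distribution function (see \cite{Der89,BDM14}). Our halving estimate is an elementary relative of the contraction argument of \cite{Hut81} for self-similar measures. None of these results is used in the proof.

As an illustration, take the hat function $\phi(x)=\max\{0,1-|x-1|\}$. Then $\Phi(x)=\min\{\max\{x,0\},1\}$, and the activation function $\sigma(t)=\Phi(t+\frac12)-\frac12$ satisfies
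\[
\sigma(t)=\tfrac12\sigma\left(2t+\tfrac12\right)+\tfrac12\sigma\left(2t-\tfrac12\right)\quad\forall t\in\R,
\qquad
\sigma(t)=t\quad\forall t\in\left[-\tfrac12,\tfrac12\right].
\]

Section \ref{sec_refining} recalls how the two properties act on a NN. Section \ref{sec_splines} states the spline case, and Section \ref{sec_subdivision}, which can be read on its own, contains the main theorem and its proof. Section \ref{sec_conclusions} concludes.

\section{Widening and deepening a neural network}\label{sec_refining}

We consider compositions of layer operators $L(x)=\sigma(Wx+c)$, where $W\in\R^{n_1\times n_0}$, $c\in\R^{n_1}$ and $\sigma$ acts on each component. A hidden neuron is described by its row of incoming weights, its bias and its column of outgoing weights. The two results of this section restate Theorems 3, 5 and 7 of \cite{LU24}.

\subsection{Splitting a neuron}

\begin{thm}\label{thm_widen}
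Consider a hidden neuron with incoming row $w$, bias $c$, outgoing column $v$ and an activation function $\sigma$ satisfying \eqref{eq_refinable}. The outputs of the NN do not change if it is replaced by $A$ neurons with activation function $\sigma$, incoming rows $2w$, biases $2c+\tau-l$ and outgoing columns $r_lv$, for $l=0,\ldots,A-1$.
\end{thm}
\begin{proof}
By \eqref{eq_refinable}, the next layer receives $\sum_l r_lv\,\sigma(2wx+2c+\tau-l)=v\,\sigma(wx+c)$.
\end{proof}

\subsection{Inserting a layer}

Write $Wx+c=P(Qx+q)+p$, where $(P,p,Q,q)$ is either $(W,c,\mathrm{Id},0)$ or $(\mathrm{Id},0,W,c)$. The layer inserted below has $Bn_0$ neurons in the first case and $Bn_1$ in the second.

\begin{thm}\label{thm_deepen}
Let $\sigma^0$ satisfy \eqref{eq_identity} and let $\beta>0$. For each row index $i$ of $Q$ and each $l=0,\ldots,B-1$, insert a neuron with activation function $\sigma^0$, incoming row $\beta Q_{i,:}$, bias $\beta q_i+\mu-l$ and outgoing column $\beta^{-1}P_{:,i}$. Give the following layer the bias $p$ and the activation function $\sigma$. Then the two layers compute $L(x)$ whenever all the components of $\beta(Qx+q)$ lie in $I$.
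\end{thm}
\begin{proof}
Put $u=Qx+q$. By \eqref{eq_identity}, $p+\sum_{i,l}\beta^{-1}P_{:,i}\,\sigma^0(\beta u_i+\mu-l)=p+Pu=Wx+c$.
\end{proof}

Since $0$ is interior to $I$, the last condition holds on any given bounded set of inputs once $\beta$ is small.

\section{Activation functions with both properties}

\begin{defi}\label{def_sigma}
Let $d\in\N$ and let $\phi:\R\to\R$ vanish outside $(0,d+1)$. The \emph{activation function associated to} $\phi$ is
\[
\sigma(t):=\Phi\left(t+\frac d2\right)-\frac12,\qquad\text{where}\quad\Phi(x):=\sum_{m\ge0}\phi(x-m).
\]
\end{defi}

\subsection{The spline case}\label{sec_splines}

Let $\phi_{B^0}$ be the indicator function of $[0,1)$, and define the B-splines by $\phi_{B^{d+1}}(x)=\int_{x-1}^x\phi_{B^d}(s)\,ds$. We use the following classical facts (see \cite{DeBoor78,DL02}). For $d\ge1$, the function $\phi_{B^d}$ is $\mathcal C^{d-1}$, non-negative, zero outside $(0,d+1)$ and symmetric about $\frac{d+1}2$, and
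\begin{equation}\label{eq_bspline}
\begin{gathered}
\phi_{B^d}(x)=\sum_{l=0}^{d+1}2^{-d}\binom{d+1}{l}\phi_{B^d}(2x-l),\\
\sum_{m\in\Z}\phi_{B^d}(x-m)=1,\qquad
\sum_{m\in\Z}m\,\phi_{B^d}(x-m)=x-\frac{d+1}2.
\end{gathered}
\end{equation}
Moreover, with $x_+^k:=x^k$ for $x\ge0$ and $x_+^k:=0$ for $x<0$,
\begin{equation}\label{eq_truncated}
\phi_{B^{d-1}}(x)=\frac1{(d-1)!}\sum_{l=0}^{d}(-1)^l\binom dl(x-l)_+^{d-1}.
\end{equation}
The next statement is Theorem 10 of \cite{LU24}. It is proved at the end of Section \ref{sec_subdivision}.

\begin{thm}\label{thm_spline}
For $d\in\N$, the activation function $\sigma_{B^d}$ associated to $\phi_{B^d}$ has these properties.
\begin{enumerate}[label=(\alph*)]
\item It equals $-\frac12$ for $t\le-\frac d2$, $\frac12$ for $t\ge\frac d2$, and $-\frac12+\sum_{m=0}^{d-1}\phi_{B^d}(t+\frac d2-m)$ for $|t|\le\frac d2$.
\item It is odd and of class $\mathcal C^{d-1}$.
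\item It satisfies \eqref{eq_refinable} with $A=d+1$, $\tau=\frac d2$ and $r_l=2^{-d}\binom dl$.
\item For each integer $B\ge d$, it satisfies \eqref{eq_identity} with $\mu=\frac{B-1}2$ and $I=[-\frac{B-d+1}2,\frac{B-d+1}2]$.
\item $\sigma_{B^d}(t)=-\frac12+\frac1{d!}\sum_{l=0}^d(-1)^l\binom dl(t+\frac d2-l)_+^d$.
\item $\sigma_{B^{d+1}}(t)=\int_{t-1/2}^{t+1/2}\sigma_{B^d}(s)\,ds$.
\item $\sigma_{B^d}'(t)=\phi_{B^{d-1}}(t+\frac d2)\ge0$, except at the two corners $t=\pm\frac12$ when $d=1$.
\end{enumerate}
\end{thm}

\subsection{General subdivision schemes}\label{sec_subdivision}

A \emph{subdivision scheme} with finitely supported \emph{mask} $a$ is the iteration $f^{k+1}_i=\sum_{j\in\Z}a_{i-2j}f^k_j$. It is \emph{convergent} if for every bounded $f^0$ there is a continuous function $F$, not identically zero for some $f^0$, such that $\sup_i|f^k_i-F(2^{-k}i)|\to0$. The limit $\phi$ of the Kronecker sequence is the \emph{basic limit function}. As in \cite{LU24}, the mask is taken to be supported in $\{0,\ldots,d+1\}$, with $d\in\N$.\footnote{It is equivalent to ask that $\phi$ vanish outside $(0,d+1)$. Indeed, comparing the endpoints of the supports of the two sides of $\phi(x)=\sum_la_l\phi(2x-l)$ shows that the supports of $\phi$ and $a$ have the same convex hull.}

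We start from the same standard facts as the original proof (see \cite{CDM91,DL02}). For a convergent scheme, $\phi$ is continuous, vanishes outside $(0,d+1)$, has integer shifts adding up to $1$, and satisfies $\phi(x)=\sum_la_l\phi(2x-l)$. Also, the polynomial $\hat a(z)=\sum_la_lz^l$ has $\hat a(1)=2$ and $\hat a(-1)=0$. Hence $\hat a(z)=(1+z)\hat b(z)$ with $\hat b(z)=\sum_{l=0}^db_lz^l$ and $\hat b(1)=1$. Since $a_l=b_l+b_{l-1}$, these facts read as follows, for all $x\in\R$ and $m\in\Z$:
\begin{gather}
\phi\text{ is continuous, and }\phi(x-m)=0\text{ unless }x-d-1<m<x,\label{eq_window}\\
\sum_{m\in\Z}\phi(x-m)=1,\label{eq_unity}\\
\phi(x)=\sum_{l=0}^db_l\bigl[\phi(2x-l)+\phi(2x-l-1)\bigr],\qquad\sum_{l=0}^db_l=1.\label{eq_pairs}
\end{gather}
Nothing else about the scheme will be needed.

\begin{thm}\label{thm_main}
Let $\phi$ be the basic limit function of a convergent scheme as above, with $\hat a(z)=(1+z)\hat b(z)$. More generally, let $\phi$ and $b$ be any function and real coefficients satisfying \eqref{eq_window}--\eqref{eq_pairs}. The activation function $\sigma$ associated to $\phi$ has these properties.
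\begin{enumerate}[label=(\alph*)]
\item It equals $-\frac12$ for $t\le-\frac d2$, $\frac12$ for $t\ge\frac d2$, and $-\frac12+\sum_{m=0}^{d-1}\phi(t+\frac d2-m)$ for $|t|\le\frac d2$.
\item It is as smooth as $\phi$.
\item $\sigma(t)-\sigma(t-1)=\phi(t+\frac d2)$ for all $t\in\R$.
\item It is odd whenever $\phi(x)=\phi(d+1-x)$ for all $x\in\R$.
\item It is refinable, with $\sigma(t)=\sum_{l=0}^db_l\,\sigma(2t+\frac d2-l)$. When all $b_l\ge0$, it is also non-decreasing.
\item Suppose that $\sum_{m\in\Z}m\,\phi(x-m)=x-\frac{d+1}2$ for all $x\in\R$. Then, for each integer $B\ge d$, it sums the identity in $I=[-\frac{B-d+1}2,\frac{B-d+1}2]$ with $\mu=\frac{B-1}2$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $x=t+\frac d2$, so that $\sigma(t)=\Phi(x)-\frac12$. By \eqref{eq_window}, every sum below has finitely many non-zero terms.

\smallskip
(a)--(c) By \eqref{eq_window}, the indices $m$ with $\phi(x-m)\neq0$ are all negative if $x\le0$, all less than $d$ if $x\le d$, and all non-negative if $x\ge d$. Together with \eqref{eq_unity}, this gives (a). On a bounded interval, $\Phi$ is a finite sum of shifts of $\phi$, which gives (b). Separating the term $m=0$ gives $\Phi(x)=\phi(x)+\Phi(x-1)$, which is (c).

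\smallskip
(d) By the symmetry of $\phi$ and \eqref{eq_unity},
\[
\sigma(-t)+\tfrac12=\sum_{m\ge0}\phi(d-x-m)=\sum_{m\ge0}\phi(x+1+m)=1-\Phi(x)=\tfrac12-\sigma(t).
\]

(e) Write \eqref{eq_pairs} at $x-m$ and add over $m\ge0$. The numbers $2m$ and $2m+1$ run once through the non-negative integers, so
\begin{equation}\label{eq_Phi}
\Phi(x)=\sum_{l=0}^db_l\sum_{m\ge0}\bigl[\phi(2x-l-2m)+\phi(2x-l-2m-1)\bigr]=\sum_{l=0}^db_l\,\Phi(2x-l).
\end{equation}
Subtracting $\frac12=\sum_l\frac12b_l$ gives the refinement equation for $\sigma$.

Now let all $b_l\ge0$. For $h>0$, put
\[
g_h(x):=\max\{\Phi(x)-\Phi(x+h),0\}.
\]
By (a), $g_h(x)=0$ unless $x$ or $x+h$ lies in $(0,d)$, so $\int_\R g_h\le C:=4d\max|\Phi|$ for every $h$. By \eqref{eq_Phi}, $g_h(x)\le\sum_lb_l\,g_{2h}(2x-l)$. Integrating and repeating,
\[
\int_\R g_h\le\frac12\int_\R g_{2h}\le\cdots\le2^{-n}\int_\R g_{2^nh}\le2^{-n}C,\qquad\forall n\in\N.
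\]
Thus the continuous non-negative function $g_h$ is zero. That is, $\Phi(x)\le\Phi(x+h)$ for all $x\in\R$ and $h>0$.

\smallskip
(f) Put $y=t+\frac{B+d+1}2$, so that $t\in I$ means $d\le y\le B+1$. For such $y$, \eqref{eq_window} shows that $\phi(y-m)=0$ unless $0\le m\le B$. Each of these $m$ satisfies $m\ge k$ for exactly $m$ of the values $k=1,\ldots,B$. Hence
\begin{equation}\label{eq_count}
\frac B2+\sum_{l=0}^{B-1}\sigma(t+\mu-l)=\sum_{k=1}^B\Phi(y-k)=\sum_{k=1}^B\sum_{m\ge k}\phi(y-m)=\sum_{m\in\Z}m\,\phi(y-m).
\end{equation}
By hypothesis, the last sum is $y-\frac{d+1}2=\frac B2+t$.
\end{proof}

\begin{rmk}
The hypothesis in (f) is also necessary. The function $E(y)=\sum_mm\,\phi(y-m)-y+\frac{d+1}2$ is $1$-periodic by \eqref{eq_unity}. If the conclusion of (f) holds for one $B\ge d$, then \eqref{eq_count} shows that $E$ vanishes on $[d,B+1]$, and therefore everywhere.
\end{rmk}

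\begin{rmk}
Conditions \eqref{eq_window}--\eqref{eq_pairs} are strictly weaker than convergence. They hold for $\phi(x)=\frac13\phi_{B^1}(x/3)$, with $d=5$ and $\hat a(z)=\frac12(1+z^3)^2$. This scheme does not converge: starting from the Kronecker sequence, $f^k_i=0$ whenever $3\nmid i$, so its basic limit function would be zero.
\end{rmk}

\begin{proof}[Proof of Theorem \ref{thm_spline}]
By \eqref{eq_bspline} and Pascal's rule, Theorem \ref{thm_main} applies to $\phi_{B^d}$ with $b_l=2^{-d}\binom dl$. This gives (a)--(d).

Let $\Phi_d(x)=\sum_{m\ge0}\phi_{B^d}(x-m)$. For $d\ge0$, the recursion defining the B-splines gives $\Phi_{d+1}(x)=\sum_{m\ge0}\int_{x-1}^x\phi_{B^d}(s-m)\,ds$. We may either add the integrands or join the intervals $[x-m-1,x-m]$, so
\[
\Phi_{d+1}(x)=\int_{x-1}^x\Phi_d(s)\,ds=\int_{-\infty}^x\phi_{B^d}(s)\,ds.
\]
(These relations between averaged sigmoids and their kernels also appear in Section 4 of \cite{AR26}.) The first equality, at $x=t+\frac{d+1}2$, is (f). The second gives $\sigma_{B^d}(t)=-\frac12+\int_{-\infty}^{t+d/2}\phi_{B^{d-1}}(s)\,ds$ for $d\ge1$. Differentiating yields (g), and inserting \eqref{eq_truncated} yields (e).
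\end{proof}

\section{Conclusions}\label{sec_conclusions}

All six parts of the theorem of \cite{LU24} were derived from the support, the partition of unity and the two-scale relation of the basic limit function. The identities came from regrouping a single sum, and monotonicity from one integral inequality. The Laurent series lemma, the induction and the appeal to shape-preservation theory are therefore not needed. The same argument covers some non-convergent schemes, and it shows that the hypothesis used for summing the identity is necessary for the stated parameters.

\end{document}
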